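# How Much Connectivity Does Optimal Delegation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In liquid democracy, a voter either casts her vote or passes it, with all the votes she holds, to a neighbor in a social network. The optimal delegation problem (ODP) asks for the delegations that maximize the probability of electing the correct one of two alternatives. Becker, D'Angelo, Delfaraz and Gilbert showed that ODP is hard to approximate in general, but has a $1/2$-approximation if the network is strongly connected or if no voter has accuracy below $1/2$.

We determine how far this guarantee can be improved on highly connected networks. Unless $P=NP$, for every fixed $\delta\in(0,1/2]$, the best polynomial-time ratio on $n$-voter networks of vertex connectivity at least $(1-\delta)n$ is $1-\Theta(\delta)$. At connectivity $n-o(n)$ there is an approximation scheme. On the complete network, ODP can be solved exactly with $2^{O(\sqrt n)}$ arithmetic operations, and under the Exponential Time Hypothesis $\sqrt n$ cannot be replaced by $n^{1/2-\epsilon}$. Both lower bounds hold on undirected networks in which no accuracy is below $1/2$.

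## 1 Introduction

*Liquid Democracy* (LD) lets votes travel along a social network until they reach a voter who casts them, called a *guru*. When one of two alternatives is objectively correct, one hopes that delegations move weight to the voters most likely to recognize it. Concentrating the weight also reduces the number of independent opinions, so good delegations must strike a balance.

Kahng, Mackenzie and Procaccia [13] showed that local mechanisms cannot always strike this balance. Caragiannis and Micha [5] introduced the centralized version, the *Optimal Delegation Problem* (ODP), and proved it NP-hard to approximate within an additive $1/16$.

Becker, D'Angelo, Delfaraz and Gilbert [2] ruled out every ratio of the form $(\ln n)^{-C}$, unless $P=NP$. Their instances contain many isolated voters and many *misinformed* voters, whose accuracy is below $1/2$. They showed that strong connectivity, or the absence of misinformation, gives a $1/2$-approximation. They therefore proposed connectivity and education as remedies, and asked for further guarantees under conditions on connectivity.

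**Our Contribution.** We prove lower bounds that hold when both remedies are applied together, and we match them with algorithms that allow arbitrary accuracies.

- *Approximation.* Fix $\delta\in(0,1/2]$. On undirected networks of connectivity at least $(1-\delta)n$ without misinformation, a ratio of $1-c\delta$ is NP-hard to achieve, where $c>0$ is an absolute constant (Theorem 4.1). At the same connectivity, a ratio of $1-200\delta-\epsilon$ is achievable for every fixed $\epsilon>0$ (Theorem 5.2). Thus connectivity $n-o(n)$ gives a polynomial-time approximation scheme (PTAS), while connectivity $0.999n$ does not, unless $P=NP$.
- *Exact solution.* On complete networks, $2^{O(\sqrt n)}$ operations suffice (Proposition 5.1). Under the Exponential Time Hypothesis (ETH), time $2^{n^{1/2-\epsilon}}$ does not, even without misinformation. If accuracies may be exponentially close to $1$, this lower bound also applies to approximating the probability of error within a factor $2^{n^C}$ (Theorem 4.4).

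## 2 Related Work

For independent voters, the most accurate neutral rule is the weighted majority with weights $\log(p_i/(1-p_i))$ [15, 17]. Becker et al. [2] point out that delegations need not be able to produce these weights, and they solve ODP by mixed integer programming. Zhang and Grossi [18] show that *fractional* delegations produce these weights in polynomial time on complete networks without misinformation. They also give an example in which whole votes do worse. Theorem 4.4 shows what indivisible votes cost computationally in that setting.

Its proof concerns the representation of a voting rule by small integer weights, a subject studied for instance by Freixas and Kurz [9]. Diakonikolas and Pavlou [7] prove hardness for the related task of finding weights with prescribed power indices. In ODP the total weight equals the number of voters, so a tight bound requires a total weight that is nearly quadratic in the size of the encoded formula. We use Behrend's convexity argument [3], which also underlies lower bounds for Subset Sum [1], and Beneš's routing argument [4]. Placing weights between a quarter and a half of the quota is the familiar device of 3-Partition [10].

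Daskalakis et al. [6] give an additive approximation scheme for choosing *real* weights that maximize a threshold probability, when the success probabilities are bounded away from zero. Lemma 5.3 adapts their division into large and small weights to integer weights with a prescribed sum. Lemma 5.5 is a constructive dense case of the Győri–Lovász partition theorem [14].

## 3 Preliminaries

We use the model of [2]. An odd number $n$ of voters form the nodes of a directed graph $G=(V,E)$. Voter $i$ has a rational *accuracy* $p_i$. Independently of the others, she favors the correct alternative ($x_i=1$) with probability $p_i$, and the wrong one ($x_i=-1$) otherwise.

Each voter votes or delegates to an out-neighbor, and cycles are forbidden. The delegations thus form trees rooted at the gurus. The weight $w_i$ of a guru is the size of her tree. All other voters, the *followers*, have weight $0$.

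An *allocation* is a vector $w\in\mathbb Z_{\ge0}^n$ with sum $n$. It is *realizable* if some delegations in $G$ produce it. On a complete network, every allocation is realizable. For any vector $w$, put
$$P(w)=\Pr[w\cdot x>0].$$
For nonnegative integer weights of sum $O(n)$, dynamic programming computes $P(w)$ with $O(n^2)$ operations [2].

> **ODP**
> *Input:* A network $G$ and accuracies $p_1,\dots,p_n$.
> *Feasible solution:* Acyclic delegations, with allocation $w$.
> *Measure:* $P(w)$, to be maximized.

The *connectivity* of $G$ is the largest $\kappa\le n-1$ such that deleting fewer than $\kappa$ nodes always leaves $G$ strongly connected. All in-degrees and out-degrees are at least $\kappa$. A network is *undirected* if $E$ is symmetric.

Two vectors $w,b$ are *equivalent* if $w\cdot x$ and $b\cdot x$ have the same sign for all $x\in\{\pm1\}^n$. We need a quantitative form of the theorem of Nitzan and Paroush [15].

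**Lemma 3.1.** *Let $b\in\mathbb Z_{\ge0}^n$ have odd sum, let $\lambda>1$, and let $p_i=\lambda^{b_i}/(1+\lambda^{b_i})$. If an allocation $w$ is equivalent to $b$, then $P(w)=P(b)$. Otherwise $P(w)<P(b)$ and $1-P(w)\ge\lambda2^{-n}(1-P(b))$.*

*Proof.* We have $\Pr[x]=\lambda^{b\cdot x/2}/\Lambda$ for a normalizing constant $\Lambda$, and $b\cdot x$ is always odd. Each of the two rules errs on exactly one of $x$ and $-x$, and $b$ errs on the strictly less likely one. This gives the comparisons of $P(w)$ with $P(b)$. Moreover $1-P(b)\le2^n\lambda^{-1/2}/\Lambda$, whereas an inequivalent $w$ errs on some outcome of probability at least $\lambda^{1/2}/\Lambda$. ∎

## 4 Hardness of ODP

### 4.1 Highly Connected Networks

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\delta\in(0,1/2]$. Unless $P=NP$, ODP has no polynomial-time $(1-c\delta)$-approximation on undirected networks of connectivity at least $(1-\delta)n$ with all accuracies in $[1/2,\,1/2+2/\sqrt n]$.*

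We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $N$ and of $M$ triples in $X\times Y\times Z$. Petrank [16] proved that there are constants $B$ and $\epsilon_0\in(0,1)$ with the following property. For instances in which each element lies in at most $B$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching has size at most $(1-\epsilon_0)N$. We may assume that $N$ is large and that each $z\in Z$ lies in $d_z\ge1$ triples.

**The reduction.** Let $n$ be the least odd square that is at least $(2M+2N)/\delta$. We create the following voters, each with a *target* $a_i$:

- One voter of target $0$ for each triple and for each element of $X\cup Y$.
- For each $z\in Z$, a voter $z$ of target $4$, and $d_z-1$ *helpers* of target $2$.
- A set of $n-2M-2N$ *hubs* of target $1$.

The triple $(x,y,z)$ is adjacent to $x$, $y$, $z$ and the helpers of $z$. The hubs are adjacent to everyone. There are at least $(1-\delta)n$ hubs, so the connectivity is as required. We set $p_i=\frac12+\frac{a_i}{2\sqrt n}$.

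The targets sum to $n$, so $a$ is an allocation and $\rho=\|a\|/\sqrt n$ lies in $[1,2]$, where $\|\cdot\|$ is the Euclidean norm. Put $\eta=\epsilon_0/(4(B+1)^2)$. Since $n\le4(B+1)N/\delta$, we have $\epsilon_0N/(B+1)\ge\eta\delta n$.

**Idea of the reduction.** The targets are, asymptotically, the ideal weights. A hub can forward votes anywhere, but she then loses her own vote, which is also informative. Hence the hubs cannot repair the defects of a matching for free.

**Lemma 4.2.** *If there is a perfect matching, then $a$ is realizable. If every matching has size at most $(1-\epsilon_0)N$, then every realizable $w$ differs from $a$ in at least $\eta\delta n$ coordinates.*

*Proof.* For each triple $t=(x,y,z)$ of a perfect matching, let $x$ and $y$ delegate to $t$, and let $t$ delegate to $z$. Let the other triples of $z$ delegate to distinct helpers of $z$. This realizes $a$.

Now consider any delegations, with allocation $w$. Call $z$ *good* if she and her helpers meet their targets and none of their trees contains a hub. Let $\ell$ be the number of other, *bad*, elements of $Z$. Each bad $z$ accounts for a different voter with $w_i\ne a_i$: herself, a helper, or a hub who follows one of them.

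Let $z$ be good. The tree of each of her helpers consists of that helper and one triple of $z$. So the tree of $z$ contains the remaining triple $t=(x,y,z)$. If it contains no other triple, it must be $\{z,t,x,y\}$. Any other triple in it belongs to a bad element, since the triples of a good element all lie in her own tree or those of her helpers.

Bad elements have at most $B\ell$ triples. Thus at least $N-(B+1)\ell$ trees have the form $\{z,t,x,y\}$, and these give a matching. It follows that $\ell\ge\epsilon_0N/(B+1)$. ∎

The next lemma, proved in Appendix A, bounds $P(w)$ even when some gurus are very heavy. Here $\Phi$ is the standard normal distribution function, and the error terms are uniform in $w$.

**Lemma 4.3.** *We have $P(a)=\Phi(\rho)+o(1)$. For every allocation $w$, either $P(w)\le1/2+o(1)$, or*
$$P(w)\le\Phi\big(\rho\cos\angle(v,a)\big)+o(1)$$
*for some nonzero $v$ obtained from $w$ by setting at most $n^{3/4}$ entries to zero.*

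*Proof of Theorem 4.1.* Suppose that every matching has size at most $(1-\epsilon_0)N$. Let $w$ be realizable, and suppose that Lemma 4.3 provides a vector $v$. Let $ta$ be the orthogonal projection of $v$ on $a$. Then $t\ge0$ and $\|ta\|=(v\cdot a)/\|a\|\le4\sqrt n$.

If $t\le1/8$, then $\cos^2\angle(v,a)=t(v\cdot a)/\|v\|^2\le4t\le1/2$, because $v$ is integral. Otherwise we claim that $\|v-ta\|^2\ge\eta\delta n/8$.

- If $1/8<t<7/8$, each of the at least $n/2$ hubs contributes at least $1/64$.
- If $|t-1|\le1/8$, each coordinate with $v_i\ne a_i$ contributes at least $1/4$. By Lemma 4.2 there are at least $\eta\delta n-n^{3/4}$ such coordinates.
- If $t>9/8$, the entries of $ta-v$ sum to at least $n/8$, so $\|v-ta\|^2\ge n/64$.

The claim gives $\tan^2\angle(v,a)\ge\eta\delta/128$. In all cases, therefore, $\cos\angle(v,a)\le1-\eta\delta/512$.

Put $c=\Phi'(2)\eta/1024$. Since $\rho\in[1,2]$, both alternatives of Lemma 4.3 give
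$$P(w)\le P(a)-2c\delta+o(1).$$
If instead there is a perfect matching, a $(1-c\delta)$-approximation returns a value of at least $P(a)-c\delta$. We can compute both this value and $P(a)$, and so distinguish the two cases. ∎

### 4.2 Complete Networks

The preceding reduction relies on missing edges. We now show that exact optimization remains expensive when no edge is missing. Recall that, under ETH, 3-SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ [12].

**Theorem 4.4.** *Fix a positive integer $C$, and consider complete networks with all accuracies at least $1/2$. Each of the following tasks is NP-hard. Under ETH, for every $\epsilon>0$, neither can be performed in time $2^{n^{1/2-\epsilon}}$ times a polynomial in the input length.*

1. *Solving ODP exactly, even if all accuracies are at most $1/2+n^{-C}$.*
2. *Finding delegations whose error probability $1-P(w)$ is at most $2^{n^C}$ times the minimum, when accuracies may be exponentially close to $1$.*

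We consider formulas with exactly three literal *occurrences* per clause, allowing repeated literals. Two occurrences *conflict* if they are complementary literals. A formula is satisfiable exactly when we can select one occurrence in each clause without conflicts.

A labeling $\sigma$ of the occurrences by even integers is *separating* if:

- **(L1)** No label is zero, and no two labels sum to zero.
- **(L2)** The labels of three distinct occurrences sum to zero if and only if these occurrences form a clause.
- **(L3)** If $u$ and $v$ conflict, no other pair has label sum $\sigma(u)+\sigma(v)$.

The exponent $1/2$ in the theorem comes from labels of nearly linear size. They are constructed in Appendix A.

**Lemma 4.5.** *From a formula with $m_0\ge2$ clauses, one can compute in polynomial time an equisatisfiable formula with $m\ge2$ clauses and a separating labeling $\sigma$, such that $m$ and $\max|\sigma|$ are at most $m_02^{O(\sqrt{\log m_0})}$.*

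**The reduction.** Take the formula and labeling of Lemma 4.5, and set
$$K=10\max|\sigma|+2,\qquad H=4K+1,\qquad\theta=3H+1=4(H-K).$$
The *ruler* is the set
$$R=\{t\in\mathbb Z:\ -K\le t\le K+1,\ t\equiv3\pmod5\}.$$
It contains $-K$, $-2$ and $3$, and it is closed under $t\mapsto1-t$.

The *fixed offsets* are the elements of $R$, the numbers $-1,0,4$, and the *conflict offsets* $-5(\sigma(u)+\sigma(v))-1$ for conflicting pairs $u,v$. Every nonzero fixed offset lies in $R$ or in $R+1$. We create the following voters, called *members*:

- Four *fixed members* of target $a_i=H+t$ for each fixed offset $t$.
- One member of target $a_u=H+5\sigma(u)+\frac13$ for each occurrence $u$. Her offset is $5\sigma(u)$.

By (L2), the targets in each clause sum to $\theta$. So the total target $A$ of the members is an integer, and $A\ge2\theta$. We add a *chair* of target $A-2\theta+1$. All targets now sum to the odd number
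$$n=2(A-\theta)+1.$$
Finally, we add voters of target $0$ until there are $n$ voters. There are $O(K+m)$ members, each of target $O(K)$, so
$$n\le m_0^2\,2^{O(\sqrt{\log m_0})}.\tag{1}$$

Write $a(S)=\sum_{i\in S}a_i$. A set $S$ of members *wins* if, together with the chair, it holds a majority under $a$. This happens exactly when $a(S)>\theta-\frac12$. Otherwise $S$ *loses*.

**Idea of the reduction.** We will choose accuracies for which $a$ is the best possible rule. To reproduce this rule with only $n$ whole votes, an allocation must give the fixed members their targets on average. It must then round the thirds in each clause, and the conflict offsets force this rounding to satisfy the formula.

**Lemma 4.6.** *If the formula is satisfiable, some allocation is equivalent to $a$.*

*Proof.* Let $y_u\in\{0,1\}$ indicate a conflict-free selection of one occurrence per clause. Set $w_u=H+5\sigma(u)+y_u$ for occurrences, and $w_i=a_i$ for all other voters. Then $w$ is an allocation. Both linear forms change sign under $x\mapsto-x$, so it suffices to show that $w(S)\ge\theta$ exactly for the winning sets $S$.

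Under both vectors, each member has weight between $3K+1=\theta/4$ and $5K+2$. So they agree that sets of at most two members lose and sets of at least four win.

Consider a triple containing $j$ occurrences, whose offsets sum to $\beta$. Under both vectors its weight lies in $[3H+\beta,\,3H+\beta+j]$. They can therefore disagree only if $-j<\beta\le0$.

- If $j=1$, then $\beta=0$, so two fixed offsets sum to a multiple of $5$. Nonzero fixed offsets are $3$ or $4$ modulo $5$, so both are $0$. The label of the occurrence is then zero, contradicting (L1).
- If $j=2$, with occurrences $u,v$, the fixed offset is $0$ or $4$ modulo $5$. The offsets $0$ and $-1$ would give $\sigma(u)+\sigma(v)=0$, and the offset $4$ would give $\sigma(u)+\sigma(v)=-1$. Both are impossible. So it is a conflict offset and $\beta=-1$. By (L3), $u$ and $v$ conflict. Hence $y_u+y_v\le1$, and the triple loses under both vectors.
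- If $j=3$, then $\beta$ is a multiple of $5$, so $\beta=0$. By (L2) the triple is a clause, and it has weight $\theta$ under both vectors. ∎

For the converse, let $w$ be an allocation equivalent to $a$, and put $q=(n+1)/2-w_{\rm chair}$. Winning sets have $w(S)\ge q$, and losing sets have $w(S)\le q-1$. Let $\omega(t)$ be the average weight of the four fixed members with offset $t$.

**Lemma 4.7.** *We have $\omega(t)\ge H+t$ for every fixed offset $t$, and $q\ge\theta$.*

*Proof.* Members with the same fixed offset are interchangeable under $a$. By averaging over them, we may replace their weights by $\omega$ in the inequality of any winning or losing set.

Three fixed members win if their offsets sum to $1$, and lose if they sum to $0$. Subtracting the corresponding inequalities gives the following table. The first row applies when $t\in R$ and $t+1$ is a fixed offset. The last applies when $t,t+5\in R$.

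| Winning offsets | Losing offsets | Consequence |
|---|---|---|
| $t+1,\ 1-t,\ -1$ | $t,\ 1-t,\ -1$ | $\omega(t+1)-\omega(t)\ge1$ |
| $0,\ 3,\ -2$ | $-1,\ 3,\ -2$ | $\omega(0)-\omega(-1)\ge1$ |
| $3,\ -2,\ 0$ | $0,\ 0,\ 0$ | $\omega(3)-\omega(0)\ge\omega(0)-\omega(-2)+1$ |
| $t+5,\ 0,\ -t-4$ | $t,\ 4,\ -t-4$ | $\omega(t+5)-\omega(t)\ge\omega(4)-\omega(0)+1$ |

We obtain, in turn, $\omega(0)-\omega(-2)\ge2$, then $\omega(3)-\omega(0)\ge3$, then $\omega(4)-\omega(0)\ge4$, and finally $\omega(t+5)-\omega(t)\ge5$ along the ruler. Together with the first two rows, this gives
$$\omega(t)\ge\omega(-K)+K+t\tag{2}$$
for every fixed offset $t$.

Four members of offset $-K$ win, and three of offset $0$ lose. Hence
$$4\omega(-K)\ge q\ge3\omega(0)+1\ge3\omega(-K)+3K+1.$$
So $\omega(-K)\ge3K+1=H-K$. Now (2) gives $\omega(t)\ge H+t$, and $q\ge3\omega(0)+1\ge\theta$. ∎

**Lemma 4.8.** *If some allocation is equivalent to $a$, the formula is satisfiable.*

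*Proof.* Each clause wins, so it has weight at least $q$. By Lemma 4.7, the members have total weight at least $A+m(q-\theta)$. Their total weight is also at most
$$n-w_{\rm chair}=\frac{n-1}2+q=A+(q-\theta).$$
Since $m\ge2$ and $q\ge\theta$, we get $q=\theta$.

Define the integers $y_u=w_u-H-5\sigma(u)$. They sum to at least $1$ in each clause, so each clause has an occurrence with $y_u\ge1$.

If $u$ and $v$ conflict, then together with a fixed member of their conflict offset they have target $3H-\frac13$, and so they lose. Averaging over that member and applying Lemma 4.7 gives $3H-1+y_u+y_v\le q-1=3H$. Thus $y_u+y_v\le1$, and no two occurrences with $y\ge1$ conflict. ∎

*Proof of Theorem 4.4.* The vector $b=3a$ is integral and has odd sum $3n$. Use the accuracies of Lemma 3.1, which are all at least $1/2$. By Lemmas 3.1, 4.6 and 4.8, the formula is satisfiable exactly when some allocation attains $P(b)$.

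For the first task, take $\lambda=1+n^{-C-1}$. Then $p_i\le\frac12+\frac14b_i\ln\lambda\le\frac12+n^{-C}$.

For the second, take $\lambda=2^{n^C+n+1}$. By Lemma 3.1, every allocation that is not equivalent to $b$ has error probability at least $2^{n^C+1}(1-P(b))$.

In both cases the accuracies have polynomial length, and a solution $w$ of the task satisfies $P(w)=P(b)$ if and only if the formula is satisfiable. This equality can be tested in polynomial time. Finally, (1) gives $n^{1/2-\epsilon}=o(m_0)$, which proves the bound under ETH. ∎

## 5 Exact and Approximate Methods

We now match both lower bounds. In this section the accuracies are arbitrary, and we order the voters so that $p_1\ge\dots\ge p_n$.

### 5.1 An Exact Method for Complete Networks

**Proposition 5.1.** *Some allocation maximizing $P$ is non-increasing. Consequently, ODP on complete networks can be solved with $2^{O(\sqrt n)}$ arithmetic operations.*

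*Proof.* Suppose that $i<j$ and $\Delta=w_j-w_i>0$. Let $U=\sum_{l\ne i,j}w_lx_l$. Exchanging the two weights changes $P$ by
$$(p_i-p_j)\big(\Pr[U+\Delta>0]-\Pr[U-\Delta>0]\big)\ge0.$$
It therefore suffices to evaluate the non-increasing allocations. These are the integer partitions of $n$, of which there are $2^{O(\sqrt n)}$. ∎

### 5.2 An Approximation Algorithm for Highly Connected Networks

**Theorem 5.2.** *For every fixed $\epsilon>0$, there is a polynomial-time algorithm for ODP that, for every $\delta\in(0,1)$, achieves ratio $1-200\delta-\epsilon$ on networks of connectivity at least $(1-\delta)n$. In particular, ODP has a PTAS on every class of networks of connectivity $n-o(n)$.*

We may assume $\delta\le1/200$. Put $k=\lfloor\delta n\rfloor\ge1$. For each voter, at most $k$ voters are not her out-neighbors, and at most $k$ are not her in-neighbors.

The algorithm first ignores the network and finds a good allocation. It then makes sure that this allocation has at least $10k$ followers, which is enough to realize it. The first step is proved in Appendix B.

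**Lemma 5.3.** *For every fixed $\epsilon\in(0,1/2)$, one can find in polynomial time an allocation whose value is within an additive $5\epsilon$ of the maximum of $P$ over all allocations.*

**Lemma 5.4.** *Given an allocation $w$, one can find in polynomial time an allocation $w'$ with at least $10k$ zero entries and $P(w')\ge P(w)-60\delta$.*

*Proof.* Suppose that $w$ has fewer than $10k$ zeros. Then it has fewer than $10k$ entries above $1$, so at least $0.9n$ voters have weight $1$. At least $0.45n$ of them have accuracies on the same side of $1/2$.

Among these, choose the $20k$ voters with the smallest values of $\min(p_i,1-p_i)$, and let $\gamma$ be the largest chosen value. Any two chosen voters disagree with probability at most $2\gamma$. The at least $0.35n$ unchosen voters satisfy $\nu:=\sum p_i(1-p_i)\ge\gamma n/6$.

Split the chosen voters into $10k$ pairs. For each pair in turn, replace the weights $(1,1)$ by the better of $(2,0)$ and $(0,2)$. If $\gamma=0$, nothing is lost. Otherwise, let $U$ be the correct weight outside the current pair, and put $f(t)=\Pr[U+t>n/2]$. The average loss of the two options is at most
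$$\gamma\,|f(0)-2f(1)+f(2)|.$$

The second factor is the difference between two consecutive point probabilities of the integer variable $U$. The unchosen voters bound the modulus of its characteristic function by $\exp(-2\nu\sin^2(\xi/2))$. By Fourier inversion, the factor is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|\xi|\,e^{-2\nu\xi^2/\pi^2}\,d\xi\le\frac1\nu.$$
Each pair thus loses at most $6/n$, and the total loss is at most $60\delta$. ∎

**Lemma 5.5.** *Every allocation with at least $10k$ zero entries can be realized in polynomial time.*

*Proof.* Let $r\ge10k$ be the number of followers. Give each guru $g$ exactly $w_g-1$ *slots*, so that there are $r$ slots. A follower *sees* a slot if its guru is her out-neighbor.

Each slot is seen by all but at most $k$ followers, so any set of more than $k$ followers sees every slot. By Hall's theorem, whenever equally many followers and slots remain and each remaining follower sees at least $k$ remaining slots, they can be perfectly matched. This finishes the proof if at least $2k$ gurus have slots.

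Otherwise, there are at least $(r-2k)/2\ge4k$ disjoint pairs of slots, each pair belonging to a single guru. Call a follower *remote* if she sees at most $r/2$ slots. By double counting, at most $2k$ followers are remote.

For each remote follower $u$, take a fresh pair of slots, with guru $g$. Choose an unused, non-remote follower $v$ with $(u,v),(v,g)\in E$. These conditions exclude at most $6k<r$ followers, so $v$ exists. Let $u$ delegate to $v$ and $v$ to $g$.

This uses at most $4k$ slots. Every remaining follower sees at least $r/2-4k\ge k$ remaining slots, so a perfect matching completes the delegations. ∎

*Proof of Theorem 5.2.* The network is strongly connected, so everyone can delegate to voter $1$, directly or indirectly. If $p_1\le1/2$, this is optimal [2, Section 4]. Otherwise the optimum is at least $1/2$. Apply Lemma 5.3 with $\epsilon/10$, then Lemmas 5.4 and 5.5. The additive loss is at most $\epsilon/2+60\delta$, so the ratio is at least $1-\epsilon-120\delta$.

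At connectivity $n-o(n)$, we have $\delta\le\epsilon$ for all large $n$, and smaller instances can be solved by enumeration. This gives the PTAS. ∎

## 6 Conclusion

High connectivity improves the guarantee of Becker et al. well beyond $1/2$, but only at a definite rate. Unless $P=NP$, missing a fraction $\delta$ of the possible connectivity costs efficient algorithms a fraction $\Theta(\delta)$ of the optimum in the worst case, with or without misinformation. On the complete network, the indivisibility of votes alone makes the enumeration of integer partitions essentially optimal under ETH.

Three questions remain open here. The first is the constant hidden in $\Theta(\delta)$. The second is the best ratio when the connectivity is a small fraction of $n$. The third is whether ODP has a fully polynomial approximation scheme on complete networks, which Theorem 4.4 does not exclude.

## A Deferred Proofs from Section 4

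**Proof of Lemma 4.3.** For a nonzero vector $v\ge0$, the sum $v\cdot x$ has mean
$$\mu=\frac{v\cdot a}{\sqrt n}=\rho\|v\|\cos\angle(v,a)\ge0$$
and variance $s^2=(1-O(1/n))\|v\|^2$. By the Berry–Esseen theorem, its distribution function is within $O(\max_iv_i/\|v\|)$ of the corresponding normal one. Taking $v=a$ proves the first statement.

Call a guru *heavy* if $w_i>n^{1/4}$, and *light* otherwise. At most $n^{3/4}$ gurus are heavy. Each vote has relative entropy $O(1/n)$ with respect to a fair coin. By Pinsker's inequality, replacing at most $2n^{3/4}$ votes by fair coins changes any probability by $o(1)$.

If there are at most $n^{3/4}$ light gurus, we replace the votes of all gurus and obtain $P(w)=1/2+o(1)$.

Otherwise, let $v$ be $w$ with its heavy entries set to zero. Then $\max_iv_i/\|v\|\le n^{-1/8}$. Replace the heavy votes by fair coins. Their weighted sum $U$ is symmetric and independent of $v\cdot x$, so
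$$P(w)=\mathbb E\,\Phi\!\left(\frac{\mu+U}s\right)+o(1)\le\Phi(\mu/s)+o(1).$$
The inequality holds because $\Phi(t+u)+\Phi(t-u)\le2\Phi(t)$ for $t\ge0$. ∎

**Proof of Lemma 4.5.** Put $D=\lceil\sqrt{\log_2m_0}\rceil$ and $s=2^D$, so that $m_0\le s^D\le m_02^{O(D)}$. We lay the formula out in the grid $[s]^D$ and derive the labels from the positions.

*Routing.* Suppose that each grid point is the origin of at most three requests and the destination of at most three. We claim that the requests can be routed along grid paths, with at most $6sD+3$ paths through each point.

We use induction on the dimension, the case $D=0$ being trivial. Consider the lines parallel to the last axis. Each request joins its origin line to its destination line, which defines a bipartite multigraph of maximum degree at most $3s$. By König's theorem, we can properly color its edges with $3s$ colors in polynomial time. Assign three colors to each of the $s$ layers perpendicular to the last axis.

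Each request moves along its origin line to the layer of its color, crosses that layer by induction, and moves along its destination line. The first and last parts add at most $6s$ paths at each point. This proves the claim, and we may shorten the paths to be simple.

*The new formula.* Place the original clauses at distinct grid points, and give each occurrence its own copy of its variable. Force the copies of each variable to agree by a cycle of implications. Route these implications as above.

Replace an implication whose path has $\ell$ points by a chain of $\ell$ implications through $\ell-1$ fresh variables, placing one implication at each point in order. Write $z\Rightarrow z'$ as the clause $(\neg z\vee z'\vee z')$. The resulting formula is equisatisfiable with the original. Each point holds at most $6sD+4$ clauses, so $m\le s^D2^{O(D)}$. Clauses that share a variable are at distance at most $1$.

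*Vector labels.* Give each clause a *type* $\tau\in[Q]$, where $Q=3^D(6sD+4)$. The type encodes the position of the clause modulo $3$ and its index among the clauses at that position. Position and type determine the clause.

For a clause of position $x$ and type $\tau$, put $h=(1,\tau,\tau^2)$ and $g=(x,\|x\|^2)$. Its occurrences in the first, second and third *place* receive the vectors
$$(h,0,g),\qquad(0,h,g),\qquad(-h,-h,-2g).$$
The leading entries of the first two blocks are $(1,0)$, $(0,1)$ and $(-1,-1)$. These are nonzero, and their six pairwise sums, with repetition allowed, are distinct and nonzero. This gives (L1).

The vectors of a clause sum to zero. Conversely, suppose that three vectors sum to zero. Their leading entries force three different places, and the first two blocks then force equal types. Their positions satisfy $x+x'=2x''$ and $\|x\|^2+\|x'\|^2=2\|x''\|^2$. Hence $x=x'=x''$, which proves (L2).

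For (L3), let $u,v$ conflict, and let $u',v'$ have the same vector sum. The leading entries determine the two places. If these differ, the first two blocks determine the type at each place. If they agree, these blocks determine the sum of the types and the sum of their squares, and hence the two types. So we may assume that $u'$ has the place and type of $u$, and $v'$ those of $v$.

Let $x,y,x',y'$ be the positions of $u,v,u',v'$. Let $\alpha,\beta\in\{1,-2\}$ be the coefficients of $g$ for $u$ and $v$. We have
$$(\alpha+\beta)\big(\alpha\|x\|^2+\beta\|y\|^2\big)-\|\alpha x+\beta y\|^2=\alpha\beta\|x-y\|^2.$$
The left side is determined by the vector sum, so $\|x'-y'\|=\|x-y\|\le1$. The types give $x'-y'\equiv x-y\pmod3$, and therefore $x'-y'=x-y$. Since $\alpha x'+\beta y'=\alpha x+\beta y$ and $\alpha+\beta\ne0$, we get $x'=x$ and $y'=y$. Thus $u'=u$ and $v'=v$.

*Integer labels.* Let $B_j$ be the largest absolute value of coordinate $j$ among the vector labels. Map each vector $e$ to the even integer
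$$2\sum_je_j\prod_{i<j}(4B_i+1).$$
A signed sum of at most four of these integers vanishes only if the corresponding sum of vectors does, as one sees from its first nonzero coordinate. So (L1)–(L3) are preserved. The labels have absolute value at most
$$2\prod_j(4B_j+1)\le Q^{O(1)}(8s+1)^D\,O(Ds^2)=s^D2^{O(D)}.\qquad∎$$

## B Deferred Proof from Section 5

**Proof of Lemma 5.3.** Put $L=\lceil\epsilon^{-3}\rceil$. If $n\le3L$, we enumerate all allocations. Otherwise, call the first $L$ voters the *head* and the others the *tail*. We evaluate two families of candidates and return the best.

The first family consists of all allocations supported on the first $3L$ voters.

For the second, enumerate the head weights $w_1\ge\dots\ge w_L\ge1$. Consider the completions to an allocation whose tail weights are at most $w_L$. Keep one completion for each attainable *signature*
$$\Big(\sum_{i>L}\lfloor nw_ip_i\rfloor,\ \sum_{i>L}\lfloor nw_i^2p_i(1-p_i)\rfloor\Big).$$
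A dynamic program over the tail finds these completions in polynomial time, since its state needs only the weight used so far and the two partial sums.

Let $w$ be a non-increasing optimal allocation, as given by Proposition 5.1, and let $W$ be its total tail weight. If $p_1>1-\epsilon$, giving all the weight to voter $1$ is good enough. If $W\le2L$, then $w$ itself is in the first family. So assume that $p_1\le1-\epsilon$ and $W>2L$.

*Case 1: $p_L<\epsilon$.* Multiply the head weights by $n/(n-W)$, and round each up or down so that they sum to $n$. This gives a candidate $w'$ of the first family.

By Markov's inequality, with probability at least $1-4\epsilon$ the correct weight in the tail of $w$ is below $W/4$. If this happens and $w\cdot x>0$, then $\sum_{i\le L}w_ix_i>W/2>L$. Scaling only increases this sum, and rounding changes it by at most $L$. So $w'\cdot x>0$, and $P(w')\ge P(w)-4\epsilon$.

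*Case 2: $p_L\ge\epsilon$.* Put $M=w_L\ge1$, and let $Y$ be the correct weight in the head. All head accuracies lie in $[\epsilon,1-\epsilon]$. So each head vote can be generated by using a fair coin with probability $2\epsilon$, and a suitably biased coin otherwise.

Condition on which $J$ votes use fair coins, and on all the other votes. The outcomes that put $Y$ in a given half-open interval of length $M$ form an antichain. As in Erdős's argument [8], Sperner's theorem bounds their probability by $\binom J{\lfloor J/2\rfloor}2^{-J}\le(J+1)^{-1/2}$. Since $\mathbb E[1/(J+1)]\le1/(2\epsilon L)$, each such interval has probability at most $\epsilon$. The function $f(t)=\Pr[Y+t>n/2]$ therefore satisfies
$$|f(t)-f(t')|\le\epsilon\,(1+|t-t'|/M).\tag{3}$$

Let $w'$ be the candidate with the same head and signature as $w$. Let $X$ and $X'$ be the correct weights in the two tails. Their means differ by at most $1$. So do their variances, and hence their standard deviations.

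By the mean central limit theorem [11], a sum of independent variables $X_i$ with total variance $s^2>0$ can be coupled with a normal variable of the same mean and variance at expected distance at most $\sum_i\mathbb E|X_i-\mathbb EX_i|^3/s^2$. For either tail this is at most $M$, and a tail of variance zero is constant and needs no approximation. We can thus couple $X$ and $X'$ so that $\mathbb E|X-X'|\le2M+2\le4M$. By (3),
$$|P(w)-P(w')|=|\mathbb Ef(X)-\mathbb Ef(X')|\le5\epsilon.\qquad∎$$
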